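# Return Times Determine the Regret of Deterministic MDPs up to a Sharp log log Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

For Markov decision processes with deterministic transitions on a given graph $G$, we ask for the best constant $\Gamma(G)$ in an asymptotic regret bound of the form $\Gamma(G)\log T/\Delta$. Let $\kappa+1$ be the sum, over all edges, of the reciprocal length of the shortest cycle through the edge. We show that on every graph $\Gamma(G)$ is at most $\kappa/2$ and at least of order $\kappa/\log\log(\kappa+16)$. Both bounds are attained, so the doubly logarithmic factor cannot be removed. As an application, we determine the order of the constant for bandits with memory.

*Key words:* Markov decision process, regret, return time, roundtrip distance

## 1. Introduction

This paper asks how many arms a transition graph is worth. In a Markov decision process (MDP) with deterministic transitions, the learner walks on a digraph $G=(S,A)$ and looks for the cycle with the best average reward. Ortner [1] proved a regret bound with main term $O\big(\frac{|A|\log T}{\Delta}\big)$, where $\Delta$ is the gap in average reward between optimal and suboptimal cycles. He also gave a lower bound of $\Omega\big(\frac{(|A|-|S|)\log T}{\Delta}\big)$ for one kind of graph, a cycle with loops attached. We want to know the best coefficient $\Gamma(G)$ of $\frac{\log T}{\Delta}$ on an arbitrary given graph.

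The answer depends on the *return time* $g(a)$ of an edge $a$, the length of the shortest cycle through $a$. With
$$\kappa:=\sum_{a\in A}\frac1{g(a)}-1,$$
we prove that for a universal constant $\alpha>0$,
$$\frac{\alpha\,\kappa}{\log\log(\kappa+16)}\;\le\;\Gamma(G)\;\le\;\frac\kappa2 .$$
Thus an edge counts as roughly $1/g(a)$ of an arm. The numbers of states and edges and the diameter do not otherwise appear, not even logarithmically. The upper bound is exact for ordinary bandits. More surprisingly, there are graphs with arbitrarily large $\kappa$ on which the lower bound has the right order. On these graphs, rewards that make the edges of one return time expensive to explore make the others cheap.

For fixed reward distributions, the optimal coefficient of $\log T$ is the value of an optimization problem of the kind introduced by Lai and Robbins [2] and Graves and Lai [3]. Tranos and Proutiere [4] derived this problem for deterministic MDPs, simplified it for disjoint cycles, and solved it in two special cases. Boone and Maillard [5] extended the lower bound to communicating MDPs, and Boone [6] showed that it is achievable. Dann et al. [7] gave explicit reward-dependent bounds for episodic deterministic MDPs. These results do not say how large the coefficient can become on a given graph.

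Our upper bound is closest to work on combinatorial semi-bandits with independent arms [8, 9]. For actions consisting of $m$ arms, Degenne and Perchet [9] bound the regret by $O(\log^2 m\,\log T)$ times a sum of inverse gaps. We obtain the corresponding sum without the factor $\log^2m$. Further, $1/g(a)$ is the largest long-run frequency with which $a$ can be played, so $\kappa+1$ is an average reward counterpart of the coverability coefficient of Xie et al. [10]. Our main contributions are the lower bound for *every* graph and the proof that its $\log\log$ factor is necessary.

### 1.1. Outline

Section 2 contains definitions and first properties of $\kappa$, and Section 3 describes an algorithm. In Section 4 we prove the upper bound, a finite horizon version of it, the lower bound, and its sharpness. Section 5 treats bandits with memory.

## 2. Transition Graphs and Return Times

Let $G=(S,A)$ be a strongly connected digraph with $|A|>|S|$, where loops and parallel edges are allowed. At each step the learner takes an edge $a$ leaving the current state and observes a reward in $[0,1]$ with unknown mean $r(a)$. All rewards are independent, and those of the same edge are identically distributed. We assume that $G$ is known, since it can be explored in $|S||A|$ steps [1, Proposition 2].

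A *walk* may repeat edges, whereas a *cycle* is always simple. The set of cycles is $\mathcal C$. For a function $f$ on $A$ and an edge set or walk $W$, we write $f(W)$ for the sum of $f$ over $W$, counting multiplicities. Let $\rho^*:=\max_C r(C)/|C|$. The *regret* $R_T$ is $T\rho^*$ minus the reward collected in $T$ steps. The *loss* of one lap of a cycle $C$ and the *gap* of the MDP are
$$\ell(C):=|C|\rho^*-r(C),\qquad \Delta:=\min_{C:\,\ell(C)>0}\frac{\ell(C)}{|C|}.$$

We define $\Gamma(G)$ as the infimum of all $\Gamma'$ for which some algorithm, not knowing $T$, satisfies
$$\limsup_{T\to\infty}\frac{\mathbb E(R_T)}{\log T}\le\frac{\Gamma'}{\Delta}$$
for all reward distributions on $G$ under which some cycle is suboptimal.

The *weight* of an edge is $w(a):=1/g(a)$, so that $\kappa=w(A)-1$. Every cycle has weight at least $1$, and a shortest cycle has weight exactly $1$. In particular, $\kappa>0$.

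**Proposition 1.** *We have $\kappa\le|A|-|S|$.*

*Proof.* Repeatedly take an uncovered edge of least return time and cover it by a shortest cycle through it. Each cycle newly covers weight at most $1$. As each contains a new edge, the cycles are linearly independent in the space of circulations, which has dimension $|A|-|S|+1$. □

**Example 2.** *For a cycle with loops attached, $\kappa=|A|-|S|$. For a cycle of length $n$ with all edges doubled, $\kappa=1$ while $|A|-|S|=n$. For a chain $1\to2\to\dots\to n$ with an edge from each state back to state $1$, we have $\kappa=2\sum_{i=2}^n1/i$.*

We use the following lemma for both the upper and the lower bounds. It is the optimality condition of the convex program of Eisenberg and Gale [11].

**Lemma 3.** *Let $Y$ be a finite family of vectors in $[0,\infty)^E$ such that each coordinate is positive in some member, and let $v\in(0,\infty)^E$. There is a distribution $p$ on $Y$ with positive mean vector $x$ such that*
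$$\sum_{a\in E}v_a\frac{y_a}{x_a}\le\sum_{a\in E}v_a\qquad\text{for all }y\in Y,$$
*with equality on the support of $p$.*

*Proof.* Let $x$ maximize $\sum_av_a\log x_a$ over the convex hull of $Y$. The inequality says that the derivative in direction $y-x$ is nonpositive. Averaged over $p$, its two sides agree. □

We also use Hoeffding's inequality [12]. If $X$ is a sum of independent variables with ranges of lengths $b_i$, then each of $X-\mathbb E(X)$ and $\mathbb E(X)-X$ exceeds $t$ with probability at most $\exp(-2t^2/\sum_ib_i^2)$.

## 3. An Algorithm with Planned Exploration

For any function $\ell:\mathcal C\to[0,\infty)$, let $H$ be the union of the cycles with $\ell(C)=0$. An exploration plan assigns a number $\eta_C\ge0$ to each cycle with $\ell(C)>0$, and we put $\eta(a):=\sum_{C\ni a}\eta_C$. Define
$$V(\ell):=\min\Big\{\sum_C\eta_C\,\ell(C)\;:\;\sum_{a\in C\setminus H}\frac1{\eta(a)}\le\ell(C)^2\ \text{ for all }C\in\mathcal C\Big\}.\tag1$$

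The algorithm in Figure 1 solves (1) for estimated losses and checks the outcome before exploiting, as do the algorithms in [6, 13]. For the check in episode $k$ it uses an index of the type introduced by Combes et al. [8],
$$I(C):=\frac1{|C|}\Bigg(\hat r(C)+\sqrt{\frac{k^2+k}{2}\sum_{a\in C}\frac1{n(a)}}\Bigg).$$
Here $n(a)$ and $\hat r(a)$ are the current number and average of the *recorded* rewards of $a$. Only rewards from laps in steps 1–3 are recorded. Ties are broken in a fixed order, and the learner moves between cycles on shortest paths. We make no attempt at computational efficiency.

> **Input:** A parameter $\xi\in(0,1)$.
>
> **For** episodes $k=1,2,\dots$ **do**
>
> 1. *Survey.* Run one lap of each cycle. Compute the losses $\hat\ell$ from the averages of the first $k$ recorded rewards of each edge, and round losses below $k^{-1/4}$ to $0$.
> 2. *Plan.* Let $\eta^k$ solve (1) for $\hat\ell$. Run $k^2$ laps of each cycle with $\hat\ell(C)=0$, and $\lceil(1+\xi)^3k\,\eta^k_C\rceil$ laps of each other cycle $C$.
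> 3. *Check.* While the cycle of largest index has an edge with $n(a)<k^3$, run $k^3$ laps of this cycle.
> 4. *Exploit.* Run $\lceil e^{k^2}\rceil$ laps of the cycle of largest index.

*Figure 1: The algorithm.*

## 4. Regret Bounds

This section proves our main result.

**Theorem 4.** *There is a universal constant $\alpha>0$ such that for every transition graph,*
$$\frac{\alpha\,\kappa}{\log\log(\kappa+16)}\le\Gamma(G)\le\frac\kappa2 .$$
*Graphs with one state have $\Gamma(G)=\kappa/2$. There are also graphs with arbitrarily large $\kappa$ and $\Gamma(G)=O(\kappa/\log\log\kappa)$.*

### 4.1. Logarithmic Upper Bounds

We first bound the value of (1) and then show that the algorithm achieves half of it.

**Lemma 5.** *For any $\ell:\mathcal C\to[0,\infty)$ we have $V(\ell)\le\sum_{a\notin H}1/\ell^*(a)$, where $\ell^*(a):=\min_{C\ni a}\ell(C)$. If $\ell$ is the loss function of an MDP with gap $\Delta$, then $V(\ell)\le\kappa/\Delta$.*

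*Proof.* We may assume $H\neq A$. Apply Lemma 3 to the vectors $y^C:=\mathbb 1_{C\setminus H}/\ell(C)$ with $\ell(C)>0$ and to $v_a:=1/\ell^*(a)$. Put $s:=\sum_{a\notin H}v_a$ and $\eta_C:=sp_C/\ell(C)$. This plan costs $s$, and $\eta(a)=sx_a$. Since $v_ay^C_a\ge\ell(C)^{-2}$ on $C\setminus H$,
$$\sum_{a\in C\setminus H}\frac1{\eta(a)}\le\frac{\ell(C)^2}{s}\sum_av_a\frac{y_a^C}{x_a}\le\ell(C)^2 .$$
For the second claim, use $\ell^*(a)\ge\Delta g(a)$ for $a\notin H$, and $w(H)\ge1$. □

**Theorem 6.** *The algorithm of Figure 1 satisfies*
$$\mathbb E(R_T)\le\tfrac12(1+\xi)^7\,V(\ell)\log T+O\big(\sqrt{\log T}\big),$$
*where the hidden constant depends on the MDP and on $\xi$.*

*Proof.* At most $\sqrt{\log T}+1$ episodes begin by step $T$, and each has $O(1)$ steps outside complete laps. So it suffices to show that the laps of episode $k$ have expected loss at most $(1+\xi)^7kV(\ell)+O(1)$.

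By Lemma 5, $V(\hat\ell)\le|A|k^{1/4}$ and hence $\eta^k_C\le|A|\sqrt k$. Step 3 has at most $|A|$ iterations. Thus the number of rewards recorded up to episode $k$ is polynomial in $k$, and so is the number of possible count vectors $(n(a))_a$.

*Step 4.* Apply Hoeffding's inequality with a union bound over count vectors. A fixed optimal cycle has index below $\rho^*$ with probability at most $\mathrm{poly}(k)e^{-k^2-k}$. A suboptimal cycle with all counts at least $k^3$ has index at least $\rho^*$ with probability at most $\mathrm{poly}(k)e^{-\Omega(k^3)}$. Hence step 4 has expected loss $O(1)$.

*Steps 1–3.* Consider the event that for all $a$ and all $n\ge\sqrt k$, the average of the first $n$ recorded rewards of $a$ is within $n^{-1/3}$ of $r(a)$. Its complement has superpolynomially small probability and contributes $O(1)$. So assume the event, and let $k$ be large.

In each episode $j\in[\sqrt k,k]$, the losses are estimated with error at most $2|S|j^{-1/3}<j^{-1/4}$. After rounding, $\hat\ell$ therefore has the same zeros as $\ell$, and the two agree up to a factor $1+\xi$. An optimal plan for $\ell$, multiplied by $(1+\xi)^2$, is then feasible for $\hat\ell$. It follows that
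$$\sum_C\eta^j_C\,\ell(C)\le(1+\xi)^4V(\ell),\qquad\sum_{a\in C\setminus H}\frac1{\eta^j(a)}\le(1+\xi)^2\ell(C)^2 .$$
The first inequality gives the required bound for steps 1 and 2.

Let $J:=\sum_{\sqrt k\le j\le k}j=(1+o(1))k^2/2$. After step 2, the second inequality and convexity give
$$\sum_{a\in C\setminus H}\frac1{n(a)}\le\frac{\ell(C)^2}{(1+\xi)J},$$
while $n(a)=\Omega(k^3)$ on $H$. So the square root in $I(C)$ is at most $\ell(C)/\sqrt{1+\xi}+o(1)$. Suboptimal cycles thus have index at most $\rho^*-\Omega(1)$, and optimal cycles have index at least $\rho^*-o(1)$. Consequently, step 3 causes no loss. □

Letting $\xi\to0$ gives
$$\Gamma(G)\le\tfrac12\sup\Delta\,V(\ell)\le\kappa/2,\tag2$$
where the supremum is over all reward distributions. For a single state, take Bernoulli rewards with one mean $\frac12$ and all others $\frac12-\Delta$. By Lai and Robbins [2], the coefficient of $\log T$ is at least $\kappa\Delta/\mathrm{kl}(\frac12-\Delta,\frac12)$, where kl is the Bernoulli relative entropy. Letting $\Delta\to0$ shows that $\Gamma(G)=\kappa/2$.

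Return times also govern the regret at a finite horizon. For this we combine Lemma 3 with phased elimination (cf. [14, Chapter 22]).

**Theorem 7.** *Given $T\ge2$, there is an algorithm with*
$$\mathbb E(R_T)\le\frac{64(\kappa+1)\log(2|\mathcal C|T^2)}{\Delta}+3|S||A|\log_2T+1 .$$

*Proof.* Put $\beta:=\log(2|\mathcal C|T^2)$ and $T_i:=2\cdot4^i(\kappa+1)\beta$. Initially all cycles are active. In phase $i\ge1$, apply Lemma 3 with $v=w$ to the vectors $\mathbb 1_C/|C|$ of the active cycles, restricted to their union. By Carathéodory's theorem, $p$ may be supported on at most $|A|$ cycles. Run $\lceil p_CT_i/|C|\rceil$ laps of each. Since $1/|C|\le w(a)$ on $C$, the visit counts $n_i$ of these laps satisfy, for each active $C$,
$$\sum_{a\in C}\frac1{|C|^2n_i(a)}\le\frac1{T_i}\sum_{a\in C}\frac{w(a)}{|C|\,x_a}\le\frac{\kappa+1}{T_i}.$$
So the phase estimates the average reward of $C$ to within $2^{-i-1}$ with probability at least $1-2e^{-\beta}$. Deactivate the cycles whose estimate is more than $2^{-i}$ below the best.

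There are at most $\log_2T$ phases, and all estimates are accurate with probability at least $1-1/T$. In that case no optimal cycle is deactivated, and each cycle active in phase $i$ is within $2^{2-i}$ of optimal. Phase $i$ then costs at most $2^{2-i}T_i$ if $2^i\le4/\Delta$ and nothing otherwise, apart from at most $3|S||A|$ for rounding, transitions and an incomplete lap. Summing over the phases proves the claim. □

### 4.2. Lower Bounds

We make a shortest cycle $C^*$ optimal and put costs on the other edges. An edge contributes much regret if it is costly itself but lies on a closed walk that is cheap enough to be a serious competitor. The difficulty is that costly edges of small return time can spoil the long walks that other edges need.

Let the *base cost* $c_0(a)$ be $1+|C^*|$ if $a\notin C^*$ starts in a state of $C^*$, and $1$ otherwise.

**Lemma 8.** *(i) Every cycle $C\ne C^*$ has $c_0(C\setminus C^*)\ge|C|$.*

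*(ii) Every $a\notin C^*$ lies on a closed walk of base cost at most $3g(a)$.*

*Proof.* (i) If $C$ meets $C^*$, it also leaves it, and the surcharge pays for all common edges.

(ii) Take a shortest cycle through $a$. If it meets $C^*$, keep only the segment containing $a$ between two consecutive visits to $C^*$, and close it along $C^*$. This costs at most $g(a)+2|C^*|\le3g(a)$. □

A *selection* consists of finitely many *scales* $L>0$ and disjoint nonempty sets $E_L\subseteq A\setminus C^*$, such that $g(a)>31L'$ whenever $a\in E_L$ and $L'<L$ is a scale. To *price* a selection, start with $c:=c_0$ and process the scales in increasing order as follows.

- Let $\mathcal W_L$ be the finite set of closed walks of current cost at most $31L$. The pricing *fails* if some edge of $E_L$ lies on none of them.
- Otherwise apply Lemma 3, with $v\equiv1$, to the vectors that count how often these walks use each edge of $E_L$. Put $\pi(a):=1/(|E_L|x_a)$ and increase $c(a)$ by $L\pi(a)$ for each $a\in E_L$.

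By Lemma 3, this raises the cost of a walk in $\mathcal W_L$ by at most $L$, and by exactly $L$ on the support of $p$. Such a walk has at most $31L$ edges, so it contains no selected edge of a larger scale. Hence *its final cost is at most $32L$*.

**Lemma 9.** *If the pricing of a selection does not fail, then $\Gamma(G)\ge\frac1{6534}\sum_L|E_L|/L$.*

*Proof.* Take Bernoulli rewards with mean $\frac12$ on $C^*$ and $\frac12-\theta c(a)$ elsewhere. Choose $\theta>0$ so small that all means in this proof lie in $[\frac14,\frac34]$. By Lemma 8 (i), $C^*$ is optimal and $\Delta\ge\theta$. Fix an algorithm as in the definition of $\Gamma(G)$, and let $N_a$ be its expected number of visits to $a$ up to step $T$. Then $\mathbb E(R_T)=\theta\sum_{a\notin C^*}c(a)N_a$.

Fix a scale $L$ and a walk $W$ in the support of its distribution $p$. Define $r'$ by raising the mean of each $a\in W\cap E_L$ by $33\theta L\pi(a)$. Then $r'(W)\ge|W|/2+\theta L$. So the new optimal average reward $\rho'$ exceeds $\frac12$, and $C^*$ has become suboptimal.

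Let $\mathcal E$ be the event that at most $(\rho'-\frac12)T$ steps are taken outside $C^*$. Under $r$, its complement forces linear regret. Under $r'$, the sum of $\rho'-r'(a)$ along the trajectory is $\Omega(T)$ on $\mathcal E$ and always at least $-|S|$. Since the algorithm has logarithmic regret in both MDPs,
$$\mathbb P(\mathcal E^c)+\mathbb P'(\mathcal E)=O\big(\tfrac{\log T}{T}\big).$$
By the Bretagnolle–Huber inequality and the divergence decomposition [14, Theorem 14.2 and Lemma 15.1], the left side is at least $\frac12\exp\big(-\sum_aN_a\,\mathrm{kl}(r(a),r'(a))\big)$. As $\mathrm{kl}(q,q')\le6(q-q')^2$ on $[\frac14,\frac34]$ and $6\cdot33^2=6534$,
$$6534\,\theta^2L^2\sum_{a\in W\cap E_L}\pi(a)^2N_a\ge(1-o(1))\log T .$$
This remains true when edges are counted with multiplicity. Averaging over $W\sim p$ and using $x_a\pi(a)=1/|E_L|$ gives
$$\theta\sum_{a\in E_L}L\pi(a)N_a\ge(1-o(1))\frac{|E_L|}{6534\,L}\cdot\frac{\log T}{\theta}.$$
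Now sum over $L$, using $c(a)\ge L\pi(a)$ and $\theta\le\Delta$. □

For a single scale, Lemma 8 (ii) immediately gives the following.

**Corollary 10.** *For every $L>0$, $\ \Gamma(G)\ge|\{a\notin C^*:g(a)\le L\}|/(6534\,L)$.*

One scale may carry only a small part of the weight. The next proposition handles many scales at once. Together with Lemma 9 it proves the lower bound of Theorem 4, because it yields $|E_L|/L\ge w(E_L)/2$.

**Proposition 11.** *There is a selection whose pricing does not fail, with $g(a)>L/2$ on $E_L$ and $\sum_Lw(E_L)=\Omega\big(\kappa/\log\log(\kappa+16)\big)$.*

The proof keeps only edges whose neighborhoods have about the same density. Long walks are then led through a few hubs, along highways that are kept free of surcharges from nearby scales. We use a version of the roundtrip distance of Cowen and Wagner [15]. Clusters with doubly exponential size thresholds, joined by shortest paths, are familiar from spanner constructions such as that of Elkin and Peleg [16].

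*Proof.* Let $\epsilon:=1/100$ and $\Lambda:=2^\lambda$, where $\lambda\ge100$ is a sufficiently large universal integer.

Let $d(a,b)$ be the least base cost of a closed walk containing both edges $a$ and $b$. It is symmetric, satisfies the triangle inequality, and is at least $g(a)$ and $g(b)$. Put
$$B(a,x):=\{e:d(a,e)\le x\},\qquad\mu(X):=\sum_{e\in X}g(e)^{\epsilon-1}\quad(X\subseteq A).$$
The *scale* of $a\notin C^*$ is the power of two $L$ with $L/2<g(a)\le L$. Its *density* at radius $R$ is $\nu_R(a):=\mu(B(a,RL))/L^\epsilon$. Note that $\nu_4(a)\le4^\epsilon(\kappa+1)$.

*Step 1: Edges of similar density.* Let $M_t:=2^{(1+\epsilon)^t}$ and $\zeta:=\sum_{t\ge0}M_t^{-1/2}<\infty$. The *class* of $a\notin C^*$ is the least $t\ge0$ with $\nu_4(a)<M_{t+1}$. There are $K=O(\log\log(\kappa+16))$ classes, and their total weight is $\kappa$. Hence some class $t$ has weight at least $\frac\kappa2\big(\frac1K+\frac1{\zeta\sqrt{M_t}}\big)$. Fix it and write $M:=M_t$.

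Call an edge of this class *fast* if $\nu_{10}(a)>M^{1+4\epsilon}$, and *slow* otherwise. Split the class according to this property and to the residue of $\log_2L$ modulo $\lambda$. The heaviest part $E$ satisfies
$$w(E)\ge\frac\kappa{4\lambda}\Big(\frac1K+\frac1{\zeta\sqrt M}\Big).\tag3$$
From now on we consider only scales of edges in $E$. Their ratios are powers of $\Lambda$. A scale $L'<L$ is *near* $L$ if $L/L'\le M^3$, and *far* from $L$ otherwise.

*Step 2: Hubs and highways.* To each $b\in E$ of scale $L$ we assign a *hub* $h(b)\in E$ of the same scale, and a closed walk $Z_b$ through $b$ and $h(b)$ of base cost at most $8L$. Each hub $h$ of scale $L$ gets a region $U(h)$ with
$$\mu(U(h))\le M^{1+4\epsilon}L^\epsilon .\tag4$$

*Case A: $M^3<\Lambda$, or the edges of $E$ are fast.* Let $h(b):=b$ and $U(b):=B(b,4L)$, and take $Z_b$ of base cost at most $3L$ from Lemma 8. Then $Z_b$ contains no $a\in E$ of a scale $L'$ near $L$. If $M^3<\Lambda$, there is no such scale. If $a$ is fast, then $B(a,10L')\subseteq B(b,4L)$ would give
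$$\nu_4(b)\ge(L'/L)^\epsilon\,\nu_{10}(a)>M^{1+\epsilon},$$
which contradicts the class of $b$. In this case all edges of $E$ *survive*.

*Case B: $M^3\ge\Lambda$ and the edges of $E$ are slow.* Here $t\ge1$, so $\nu_4\ge M$ on $E$, and consequently $\kappa\ge1$. As hubs of scale $L$, take a maximal set of edges of $E$ of this scale with pairwise disjoint balls $B(h,4L)$. Each $b$ then has a hub with $d(b,h(b))\le8L$. Put $U(h):=B(h,10L)$, so that (4) holds by slowness.

Each of the disjoint balls has $\mu$-measure at least $ML^\epsilon$. Since $\Lambda^\epsilon\ge2$, the number of hubs of all scales is therefore at most
$$\frac1M\sum_{e\in A}w(e)\sum_{L\ge g(e)/4}\Big(\frac{g(e)}L\Big)^\epsilon\le\frac{2\cdot4^\epsilon(\kappa+1)}M\le\frac{5\kappa}M .$$

Fix a hub $h$ of scale $L$. A *neighbor* of $h$ is a hub $h'$ of a scale $L'$ near $L$ with $B(h',4L')\subseteq U(h)$. By (4), the number of neighbors is at most $\sum_{L'}M^{4\epsilon}(L/L')^\epsilon\le2M^{7\epsilon}$. If $a\in E$ has a scale near $L$ and $d(h,a)\le9L$, then $h(a)$ is a neighbor of $h$.

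For each neighbor $h'$ with $d(h,h')\le9L$, fix a closed walk of least base cost through $h$ and $h'$, called a *highway*. It consists of $h$, $h'$ and two paths of least base cost. Delete from $E$ all edges on it whose scale is near $L$. Do this for all hubs $h$. The remaining edges of $E$ *survive*, and deleted hubs keep their role as hubs.

We bound the deleted weight. Two edges with the same hub of scale $L'$ have distance at most $16L'$. So a path of least base cost contains at most $16L'$ edges with this hub, and they weigh at most $32$ in total. All edges deleted by a highway of $h$ have neighbors of $h$ as their hubs. Hence one highway deletes weight at most $64\cdot2M^{7\epsilon}+1\le130M^{7\epsilon}$, and all highways together delete at most
$$\frac{5\kappa}M\cdot2M^{7\epsilon}\cdot130M^{7\epsilon}=1300\,\kappa M^{-0.86}.$$
By (3) and $M^3\ge2^\lambda$, this is at most $5200\,\zeta\lambda\,2^{-0.12\lambda}\,w(E)\le w(E)/2$.

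In both cases let $E_L$ be the set of surviving edges of scale $L$. The nonempty sets $E_L$ form a selection of weight at least $\kappa/(8\lambda K)$.

*Step 3: The pricing does not fail.* We show by induction on $L$ that each $b\in E_L$ lies on a walk $W_b\in\mathcal W_L$ that also contains $h(b)$. Suppose that the scales below $L$ have been priced. We first show how to get past the far scales.

*Claim. Let $h$ be a hub of scale $L$. Let $P$ be a walk without surviving edges of scales near $L$, such that $B(a,L)\subseteq U(h)$ for all $a\in P$. Then some walk with the same endpoints has current cost at most $c_0(P)+L$.*

Fix a far scale $L'$. Among the walks $W_a$ with $a\in P\cap E_{L'}$, choose a maximal edge-disjoint family. Each $W_a$ lies in $U(h)$ and has more than $L'/2$ distinct edges, all of return time at most $32L'$. So its edge set has $\mu$-measure at least $(L')^\epsilon/64$. By (4), the family has at most $64M^{1+4\epsilon}(L/L')^\epsilon$ members.

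Group the edges $a\in P\cap E_{L'}$ by assigning each to a member that shares an edge with $W_a$. Any two edges of a group lie on a common closed walk of current cost at most $96L'$. Form such groups for all far scales.

Now follow $P$. Whenever the next edge belongs to a group, travel instead to the end of the last edge of this group on $P$, at cost at most $96L'$, and continue from there. Each group is used at most once, and all edges traversed outside these detours have their base cost. Let $z:=\min\{M^{-3},\Lambda^{-1}\}$. Then $L'/L\le z$ for far scales and $M^{1.04}\le z^{-0.35}$. So the detours cost at most
$$\sum_{L'\text{ far}}6144\,M^{1.04}(L'/L)^{0.99}L\le12288\,z^{0.64}L\le L .$$
This proves the claim.

Let $b\in E_L$ and $h:=h(b)$. If $Z_b$ has no surviving edge of a scale near $L$, apply the claim to its at most two pieces between $b$ and $h$. This gives a closed walk through $b$ and $h$ of cost at most $10L$.

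Otherwise we are in Case B. Let $a$ and $a'$ be the first and last such edges on $Z_b$ after $b$. Their hubs are neighbors of $h$ within distance $9L$, so both have highways to $h$. Form a closed walk from the following parts:

1. the edge $b$, followed by $Z_b$ up to the start of $a$;
2. the walk $W_a$ up to the end of $h(a)$;
3. the highway from there to $h$, the edge $h$, and the highway to the start of $h(a')$;
4. the walk $W_{a'}$ up to the end of $a'$;
5. the rest of $Z_b$.

Parts 2 and 4 cost at most $64L/\Lambda\le L$ together. The other parts have base cost at most $8L+9L+9L$. They consist of the edges $b$ and $h$, which are not yet priced, and four pieces to which the claim applies. The resulting walk costs at most $L+26L+4L=31L$, so it belongs to $\mathcal W_L$. □

### 4.3. Sharpness of the Lower Bound

We construct graphs with $k$ scales of about equal weight, on which no rewards can make more than a bounded number of scales count. The first lemma frees us from having to consider where the optimal cycles lie. For $\delta:A\to[1,\infty)$ define
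$$\Phi(\delta):=\inf\Big\{\sum_{a\in A}\frac{\delta(a)}{u(a)}\;:\;u>0,\ \ u(C)\le\delta(C)^2\text{ for all }C\in\mathcal C\Big\}.$$

**Lemma 12.** *We have $\Gamma(G)\le2\sup_\delta\Phi(\delta)$.*

*Proof.* By (2) and the identity $V(t\ell)=V(\ell)/t$, it suffices to show $V(\ell)\le4\sup_\delta\Phi(\delta)$ when all nonzero losses satisfy $\ell(C)\ge|C|$.

Let $\mathcal N$ be the convex set of positive functions $N$ on $A\setminus H$ with $\sum_{a\in C\setminus H}1/N(a)\le\ell(C)^2$ for all $C$. Let $\mathcal F$ be the polytope of functions $f\ge0$ on $A$ that vanish on $H$ and satisfy $f(C)\le\ell(C)$ for all $C$. By linear programming duality, the cheapest plan with $\eta(a)\ge N(a)$ for all $a\notin H$ costs $\max_{f\in\mathcal F}\sum_{a\notin H}f(a)N(a)$. For a bilinear function on two convex sets, one of them compact, infimum and supremum can be exchanged [17]. Thus
$$V(\ell)=\sup_{f\in\mathcal F}\,\inf_{N\in\mathcal N}\sum_{a\notin H}f(a)N(a).$$
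Given $f$, put $\delta:=1+f$. Then $\delta(C)\le2\ell(C)$ whenever $\ell(C)>0$. So each $u$ that is feasible for $\Phi(\delta)$ yields $N:=4/u\in\mathcal N$, and the inner infimum is at most $4\Phi(\delta)$. □

For a large integer $k$, let
$$\sigma:=2^k,\qquad L_j:=4^j\sigma^3,\qquad\gamma:=\sigma L_k=2^{6k},\qquad n:=\gamma^{6\gamma}.$$
The graph $G_k$ has three ingredients.

- *Roads.* For each *level* $j=0,\dots,k$ there are $n$ directed paths with $L_j/\sigma$ edges each. All roads are vertex-disjoint.
- *Circuits.* Each road of level $j\ge1$ *picks* $4^j\sigma$ roads of level $0$, and $8^{j-i}$ roads of each level $1\le i<j$. New edges, called *links*, join the road and its picks in cyclic order into a *circuit* of level $j$.
- *Backbone.* There is one further path with $\gamma$ edges. An edge leads from the end of each road to its start, and from its end to the start of each road. This makes the graph strongly connected.

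In a circuit of level $j$, the roads of level $0$ have $L_j$ edges in total, and the other roads have $\sum_{i=1}^j2^{j-i}L_j/\sigma\le L_j$. There are at most $2L_j/\sigma^2$ links. So the length of the circuit is between $L_j$ and $3L_j$.

We fix the picks by the following lemma, whose proof is in Appendix A.

**Lemma 13.** *The picks can be made, and the links of at most $n$ circuits removed, so that the following holds.*

*(i) The remaining circuits are cycles, and every other cycle has at least $\gamma$ edges.*

*(ii) Let $1\le i<j\le k$, and let $\psi$ map the roads of level $i$ to $[0,1]$ with average $x>0$. Then for all but at most $32n/(8^{j-i}x)$ roads of level $j$, the sum of $\psi$ over their picks of level $i$ is at least $8^{j-i}x/4$.*

**Theorem 14.** *For the graphs $G_k$ we have $\kappa\to\infty$ and $\Gamma(G_k)=O(\kappa/\log\log\kappa)$.*

*Proof.* At least $(k-1)n$ roads keep their circuit, and each of them has weight at least $1/(3\sigma)$. So $\kappa=\Omega(kn/\sigma)$. Moreover, $\log\log\kappa\le\log\log|A|=O(k)$. By Lemma 12 it remains to show that $\Phi(\delta)=O(n/\sigma)$ for all $\delta\ge1$.

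Let $u_0(a):=\sigma L_j$ on roads of level $j\ge1$, and $u_0(a):=0$ elsewhere. A circuit $C$ of level $j$ has
$$u_0(C)=\sum_{i=1}^j8^{j-i}L_i^2\le2L_j^2\le2|C|^2 .$$
Any other cycle has $u_0(C)\le\gamma|C|\le|C|^2$. With $\delta^*(a):=\min_{C\ni a}\delta(C)$, we also have $\sum_{a\in C}\delta(a)\delta^*(a)\le\delta(C)^2$. Hence $u:=(u_0+\delta\delta^*)/3$ is feasible, and
$$\Phi(\delta)\le3\sum_{a\in A}\min\Big\{\frac{\delta(a)}{u_0(a)},\frac1{\delta^*(a)}\Big\}.\tag5$$

Outside the roads of positive level we use $1/\delta^*(a)\le w(a)$. By Lemma 13 (i), the roads of level $0$ weigh at most $n\sigma^2/L_1$ in total, and the links at most $2kn/\sigma^2$. The backbone and its attaching edges weigh at most $1+2(k+1)n/\gamma$. All these terms are $O(n/\sigma)$.

On a road $R$ of level $j\ge1$, the function $\delta^*$ has a constant value $\delta^*_R\ge L_j$. The road contributes at most $\psi(R)/\sigma$ to the sum in (5), where
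$$\psi(R):=\min\Big\{\frac{\delta(R)}{L_j},\frac{L_j}{\delta^*_R}\Big\}\in(0,1].$$
Let $x_j$ be the average of $\psi$ on level $j$. We have to show that $\sum_{j=1}^kx_j=O(1)$.

Define the real number $\tau$ by $2^{-\tau}=\max_jx_j2^{-j}$, and let the maximum be attained at level $i$. Then $x_i=2^{i-\tau}$, so $i\le\tau$. The levels $j\le\tau$ contribute at most $\sum_{j\le\tau}2^{j-\tau}\le2$.

For $j>\tau$, call a remaining circuit $C$ of level $j$ *cheap* if $\delta(C)<2^{j-\tau}L_j/4$. We have
$$2^{j-\tau}L_j=8^{j-i}x_iL_i\qquad\text{and}\qquad8^{j-i}x_i\ge8^{j-\tau}.$$
Since $\delta(R)\ge L_i\psi(R)$ on level $i$, Lemma 13 (ii) shows that at most $32n\,8^{\tau-j}$ circuits of level $j$ are cheap.

Consider a road $R$ of level $m>\tau$ and a cycle attaining $\delta^*_R$.

- If it is not a circuit, then $\psi(R)\le L_m/\gamma\le1/\sigma$.
- If it is a circuit that is not cheap, then its level is at least $m$, so $\psi(R)\le4\cdot2^{\tau-m}$.
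- If it is a cheap circuit of level $j\ge m$, then $\psi(R)\le4^{m-j}$.

A circuit of level $j$ contains $8^{j-m}$ roads of level $m$. Therefore
$$x_m\le\frac1\sigma+4\cdot2^{\tau-m}+\sum_{j\ge m}32\cdot8^{\tau-j}\,8^{j-m}\,4^{m-j}\le\frac1\sigma+4\cdot2^{\tau-m}+43\cdot8^{\tau-m}.$$
As $k\le\sigma$, the sum over $\tau<m\le k$ is bounded by a universal constant. □

This completes the proof of Theorem 4.

## 5. An Application: Bandits with Memory

Consider a bandit with $q\ge2$ arms in which the reward distribution depends arbitrarily on the last $m\ge2$ arms played, including the current one. Taking recent choices as the state gives an MDP with deterministic transitions, a view also used by Liu and Jia [18] for linear rewards. Its transition graph $G_{q,m}$ is the de Bruijn graph, whose states are the words of length $m-1$ and whose edges are the words of length $m$. The main term of the bound in [1] has a coefficient of order $q^m$. The optimal coefficient is smaller by a factor of order $m$.

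**Corollary 15.** *For all $q,m\ge2$,*
$$\frac{q^m-1}{6534\,m}\le\Gamma(G_{q,m})\le\frac{2q^m}m .$$

*Proof.* Repeating a word shows that $g(a)\le m$ for every edge, and $C^*$ is a loop. So the lower bound follows from Corollary 10 with $L=m$.

A word with return time $p$ has period $p$, and there are at most $q^p$ such words. Using $m/p\le m-p+1$,
$$\kappa\le\sum_{p=1}^m\frac{q^p}p\le\frac{q^m}m\sum_{i\ge0}(i+1)2^{-i}=\frac{4q^m}m .$$
Now apply (2). □

## 6. Conclusion

The best coefficient of $\log T/\Delta$ on a transition graph is determined by the single number $\kappa$, up to a factor whose worst-case order is exactly $\log\log\kappa$. This number can be computed by one breadth-first search per state.

Our algorithms enumerate cycles, and we leave open whether the coefficient $\kappa/2$ can be reached with polynomial computation per step. Theorem 14 also raises the question whether some finer, efficiently computable invariant determines $\Gamma(G)$ up to a constant factor.

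## A. A Random Construction

*Proof of Lemma 13.* We use the deletion method of Erdős [19]. Make all picks independently and uniformly within the prescribed levels.

For (ii), let $X$ and $Y$ be sets of roads of levels $i$ and $j$. The number of picks of $Y$ that fall into $X$ is binomial with mean $m=8^{j-i}|X||Y|/n$. We require it to be at least $m/2-8n$. This is trivial for $m\le16n$. Otherwise, by Chernoff's bound, it fails with probability at most $e^{-m/8}\le e^{-2n}$. So the requirement holds for all $i,j,X,Y$ with probability at least $1-k^24^ne^{-2n}>3/4$.

The requirement is affine in the indicator of $X$, so it extends to all $[0,1]$-valued functions $\psi$. That is, the sum of $\psi$ over the level $i$ picks of $Y$ is at least $8^{j-i}x|Y|/2-8n$. If $Y$ is the set of exceptional roads in (ii), this sum is also at most $8^{j-i}x|Y|/4$. Hence $|Y|\le32n/(8^{j-i}x)$.

For (i), consider the undirected multigraph on the roads with one edge for each pick. A road has at most $\gamma$ picks, so the expected number of cycles of length $t\ge2$ is at most $((k+1)n)^t(\gamma/n)^t$. Summed over $t\le2\gamma$, this is less than $n/4$. By Markov's inequality, some outcome satisfies (ii) and has at most $n$ such cycles. From each of these cycles choose a pick, and remove the links of the circuit it belongs to.

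Now consider the bipartite incidence multigraph of roads and remaining circuits. Contracting each circuit with its own road gives the multigraph of the remaining picks, which has no cycle of length at most $2\gamma$. As the contracted edges form a matching, the incidence multigraph has no such cycle either. In particular, no remaining circuit repeats a road.

Finally, a cycle of $G_k$ with fewer than $\gamma$ edges avoids the backbone, so it alternates between links and distinct roads. Suppose that its links belong to more than one circuit. Then these circuits and the roads at which the circuit changes form a closed trail of length at most $2\gamma$ in the incidence multigraph, which is impossible. So all its links belong to one circuit, and it is that circuit. □
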